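# A short proof of the single-level reformulation of the European entry-exit gas market model with market power

Claude

*Autonomous unpublished manuscript*

**Abstract** Grimm, Grübel, Schmidt, Schwartz, Wiertz, and Zöttl showed that their optimistic four-level model of a gas market with a monopolistic seller has an exact single-level reformulation. They assume a passive network, linear inverse demand with a common intercept in each price group, and exit capacities that are positive and free of charge. We give a simpler proof of this result. The main task is to show that the buyers act optimally at every solution of an auxiliary concave problem. The original proof does so by repeatedly raising a price and redistributing gas among the buyers. We instead compare the stationarity equations at two exit nodes. Our proof uses only textbook facts, and it does not need the exit capacities to be positive.

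**Keywords** Multilevel optimization · Reformulations · Optimality conditions · Gas markets

**Mathematics Subject Classification** 90C26 · 90C46 · 91B24

## 1 Introduction

In the European entry-exit system, gas is traded without reference to the routes along which it flows. The transmission system operator (TSO) offers capacity at the nodes of the network, the traders book capacity and nominate quantities, and the TSO then ships these quantities. Grimm et al. [7] describe this process by a four-level model with a monopolistic seller and price-taking buyers. Their main result is an exact single-level reformulation. It holds for linear inverse demand with a common intercept in each price group, provided that exit capacities are positive and carry no booking fee.

The obstacle to such a reformulation is that the seller anticipates the buyers and thus solves a nonconvex bilevel problem. In [7], this problem is replaced by a concave quadratic one, and the latter by its Karush–Kuhn–Tucker (KKT) conditions. However, the concave problem allows the seller to *ration* a buyer, i.e., to deliver less than the buyer demands at the posted price. One has to prove that this does not happen at a solution.

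The proof in [7, Lemmas 3.1 and 3.2] computes the demand in closed form and constructs an improving point. It raises a price slightly, lowers the nominations that become infeasible, and moves the released gas to nodes with slack. This is repeated until all buyers of the price group are on their demand curves, and the objective values are then compared.

Our observation is that no such construction is needed, because the KKT conditions, which the reformulation contains anyway, exclude rationing directly. Stationarity at a rationed node puts the marginal cost of gas above the price. Stationarity with respect to the price then singles out a second node, at which the opposite inequality holds. This is Lemma 3.2 below. It involves no demand formula, step size, redistribution, or iteration, and it also covers zero capacities. In addition, we do not use [8, Theorem 7], which is invoked in [7] to merge the two levels of the TSO. A single identity shows that the last level has nothing to optimize.

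Three lines of earlier work are relevant. The first concerns the entry-exit system itself. The competitive four-level model was introduced in [8] and reduced to single-level problems in [2, 13]. The closest work is [7], which contains the only previous proof that we know for the monopolistic case. We take from it the model, the concave problem, the splitting of its objective into profit and penalty, the truncation of prices, and the three-part statement of Lemma 3.3. More recent reformulations address gas markets with network operation at the lower level [4] and general problems with several followers [1]. They do not treat the equivalence studied here.

Second, penalizing the violation of a follower's optimality conditions is a standard device in bilevel optimization [10, 14]. Recovering a dropped complementarity condition from the multipliers of a relaxation is also a known strategy, for instance for energy storage models [6, 9]. Our contribution is the two-node comparison that makes this strategy work for the seller's problem.

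Third, the uniqueness of flows in passive networks is classical, as is the monotonicity argument by which we prove it; see [3, 5] and the survey [11].

Section 2 recalls the model, Sect. 3 contains the proof, and Sect. 4 concludes.

## 2 The four-level model

The network is a finite directed graph $(V,E)$ with entries $V_+$, exits $V_-$, and inner nodes $V_0$. The exits are partitioned into nonempty price groups $V_1,\dots,V_k$, and $T$ is a finite nonempty set of periods. Constraints are imposed for all $t\in T$. Whenever an exit $u$ and an index $i$ appear together, $i$ is the group of $u$.

We shorten the notation of [7] as follows.

| Quantity | Here | In [7] |
|---|---|---|
| Technical capacity | $K_u$ | $q_u^{\mathrm{TC}}$ |
| Booking price floor | $\beta_u$ | $\underline{\pi}_u^{\mathrm{book}}$ |
| Booking | $y_u$ | $q_u^{\mathrm{book}}$ |
| Nomination | $x_{u,t}$ | $q_{u,t}^{\mathrm{nom}}$ |
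| Gas price | $\pi_{i,t}$ | $\pi_{i,t}^{\mathrm{nom}}$ |

The vector $z=(y_+,x,\pi)$ collects the entry bookings, all nominations, and all gas prices.

### 2.1 Level (i): technical capacities and booking price floors

Let $P_{u,t}$ be the inverse demand at exit $u$, let $c_u>0$ be the unit cost at entry $u$, and put

$$
W(x):=\sum_{t\in T}\Big(\sum_{u\in V_-}\int_0^{x_{u,t}}P_{u,t}(s)\,\mathrm ds-\sum_{u\in V_+}c_ux_{u,t}\Big).
$$

With fixed costs $C\ge0$ and the minimal transport cost $\varphi(x)$ from level (iv), the TSO solves

$$
\begin{align}
\max\quad & W(x)-\varphi(x)-C \tag{1a}\\
\text{s.t.}\quad & K\ge0,\quad \beta\ge0,\quad \sum_{u\in V_+\cup V_-}\beta_uy_u=\varphi(x)+C, \tag{1b}\\
& z\text{ solves (2)},\quad (p,q)\text{ solves (5)}. \tag{1c}
\end{align}
$$

The model is optimistic: the maximum is taken over $(K,\beta)$ and over the lower-level solutions.

### 2.2 Level (ii): bookings, nominations, and prices of the seller

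Given $(K,\beta)$, the seller solves

$$
\begin{align}
\max_z\quad & f(z):=\sum_{t\in T}\Big(\sum_{u\in V_-}\pi_{i,t}x_{u,t}-\sum_{u\in V_+}c_ux_{u,t}\Big)-\sum_{u\in V_+}\beta_uy_u \tag{2a}\\
\text{s.t.}\quad & 0\le x_{u,t}\le y_u\le K_u,\quad u\in V_+, \tag{2b}\\
& \sum_{u\in V_+}x_{u,t}=\sum_{u\in V_-}x_{u,t}, \tag{2c}\\
& (x_{u,t})_{t\in T}\text{ is part of a solution of (3)},\quad u\in V_-. \tag{2d}
\end{align}
$$

### 2.3 Level (iii): bookings and nominations of the buyers

The buyer at exit $u$ solves

$$
\max_{y_u,\,x_u}\ \sum_{t\in T}\int_0^{x_{u,t}}\big(P_{u,t}(s)-\pi_{i,t}\big)\,\mathrm ds-\beta_uy_u
\quad\text{s.t.}\quad 0\le x_{u,t}\le y_u\le K_u. \tag{3}
$$

**Assumption 2.1** For $u\in V_i$ and $t\in T$, we have $P_{u,t}(s)=a_{i,t}-b_{u,t}s$ with $a_{i,t},b_{u,t}>0$.

**Assumption 2.2** The TSO is restricted to $\beta_u=0$ for all $u\in V_-$.

These are the assumptions of [7], except that we do not require $K_u>0$ at the exits. They are in force from now on.

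By Assumption 2.2, the exit bookings affect neither an objective nor the budget equation in (1b). As in [7], we fix them at $y_u=K_u$ and omit them, so that a point of Problem (1) is a tuple $(K,\beta,z,p,q)$. Problem (3) then maximizes, for each period separately, a concave function on $[0,K_u]$ with derivative $P_{u,t}-\pi_{i,t}$. Hence, (2d) says that, for all exits and periods, $0\le x_{u,t}\le K_u$ and

$$
P_{u,t}(x_{u,t})\ge\pi_{i,t}\ \text{ if }x_{u,t}>0,\qquad
P_{u,t}(x_{u,t})\le\pi_{i,t}\ \text{ if }x_{u,t}<K_u. \tag{4}
$$

### 2.4 Level (iv): transport

The TSO chooses pressures $p$ and flows $q$ by solving

$$
\varphi(x):=\min_{(p,q)\in\mathcal F(x)}\tau(p),\qquad
\tau(p):=\sum_{t\in T}\sum_{(u,v)\in E}c_t^{\mathrm{trans}}\,\big|p_{u,t}^2-p_{v,t}^2\big|, \tag{5}
$$

where $c_t^{\mathrm{trans}}>0$. The set $\mathcal F(x)$ is defined by given bounds on pressures and flows, by flow conservation

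$$
\sum_{e\in\delta^{\mathrm{out}}(u)}q_{e,t}-\sum_{e\in\delta^{\mathrm{in}}(u)}q_{e,t}=
\begin{cases}x_{u,t},&u\in V_+,\\-x_{u,t},&u\in V_-,\\0,&u\in V_0,\end{cases} \tag{6}
$$

and by the pressure law

$$
p_{u,t}^2-p_{v,t}^2=\Lambda_e\,q_{e,t}|q_{e,t}|,\quad e=(u,v)\in E, \tag{7}
$$

with constants $\Lambda_e>0$. Thus, as in [7], the network is passive: all arcs are pipes.

## 3 Single-level reformulation

We first remove level (iv), then merge levels (ii) and (iii), and finally state the single-level problem. Besides the theorem of Weierstraß, we use one standard fact: a point maximizes a differentiable concave function on $\mathbb R^n$ subject to finitely many affine constraints if and only if it satisfies the KKT conditions with some multipliers [12, Sect. 28].

### 3.1 Elimination of level (iv)

**Lemma 3.1** *Every $(p,q)\in\mathcal F(x)$ solves Problem (5). In particular, it satisfies $\tau(p)=\varphi(x)$.*

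*Proof* Let $(p,q),(\hat p,\hat q)\in\mathcal F(x)$. Fix a period, omit its index, and put $d_u:=p_u^2-\hat p_u^2$. By (6), the flow $q-\hat q$ has zero net outflow at every node. Together with (7), this gives

$$
0=\sum_{e=(u,v)\in E}(d_u-d_v)(q_e-\hat q_e)=\sum_{e\in E}\Lambda_e\big(q_e|q_e|-\hat q_e|\hat q_e|\big)(q_e-\hat q_e).
$$

Since $s\mapsto s|s|$ is strictly increasing, $q=\hat q$ follows. By (7), $\tau$ is therefore constant on $\mathcal F(x)$. ∎

### 3.2 Aggregation of the two market levels

Fix $K\ge0$ and $\beta\ge0$, and define

$$
g(z):=\sum_{t\in T}\sum_{u\in V_-}\big(P_{u,t}(x_{u,t})-\pi_{i,t}\big)(K_u-x_{u,t}).
$$

The auxiliary problem [7, Problem (13)] can be written as

$$
\begin{align}
\max_z\quad&\psi(z):=f(z)-g(z) \tag{8a}\\
\text{s.t.}\quad&\text{(2b), (2c)}, \tag{8b}\\
&0\le x_{u,t}\le K_u,\quad \pi_{i,t}\le P_{u,t}(x_{u,t}),\quad u\in V_-. \tag{8c}
\end{align}
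$$

Indeed, the products $\pi_{i,t}x_{u,t}$ cancel in $f-g$, and exit $u$ contributes

$$
P_{u,t}(x_{u,t})(x_{u,t}-K_u)+K_u\pi_{i,t} \tag{9}
$$

to $\psi$ in period $t$. This also shows that $\psi$ is concave, and nondecreasing in each price.

Constraint (8c) implies $\pi\le a$ and makes all factors in $g$ nonnegative. Moreover, if $\pi\le a$, the first inequality in (4) also holds for $x_{u,t}=0$. Comparing (4) with (8c) thus yields

$$
z\text{ is feasible for (2) and }\pi\le a
\quad\Longleftrightarrow\quad
z\text{ is feasible for (8) and }g(z)=0. \tag{10}
$$

The KKT conditions of Problem (8) consist of (2c), the stationarity equations

$$
\begin{align}
\sum_{t\in T}\gamma_{u,t}^+&=\beta_u+\mu_u, && u\in V_+, \tag{11a}\\
\lambda_t&=c_u-\gamma_{u,t}^-+\gamma_{u,t}^+, && u\in V_+, \tag{11b}\\
\sum_{u\in V_i}\alpha_{u,t}&=\sum_{u\in V_i}K_u, && i=1,\dots,k, \tag{11c}\\
\lambda_t&=P_{u,t}(x_{u,t})+b_{u,t}(K_u-x_{u,t}-\alpha_{u,t})+\gamma_{u,t}^--\gamma_{u,t}^+, && u\in V_-, \tag{11d}
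\end{align}
$$

and the sign and complementarity conditions

$$
\begin{aligned}
&0\le\gamma_{u,t}^-\perp x_{u,t}\ge0, && && u\in V_+\cup V_-,\\
&0\le\gamma_{u,t}^+\perp y_u-x_{u,t}\ge0, && 0\le\mu_u\perp K_u-y_u\ge0, && u\in V_+,\\
&0\le\gamma_{u,t}^+\perp K_u-x_{u,t}\ge0, && 0\le\alpha_{u,t}\perp P_{u,t}(x_{u,t})-\pi_{i,t}\ge0, && u\in V_-.
\end{aligned} \tag{12}
$$

This is the system [7, (17)–(20)], where $\mu_u$ is called $\pi_u^{\mathrm{book}}$. The key step is that it leaves no room for rationing.

**Lemma 3.2** *Under Assumption 2.1, every KKT point $z$ of Problem (8) satisfies $g(z)=0$.*

*Proof* Otherwise, in some period, whose index we omit, there is an exit $u\in V_i$ with $P_u(x_u)>\pi_i$ and $x_u<K_u$. Then $\alpha_u=\gamma_u^+=0$ by (12), so (11d) at $u$ gives

$$
\lambda\ge P_u(x_u)>\pi_i.
$$

Since $\alpha_u=0<K_u$, Equation (11c) provides a node $v\in V_i$ with $\alpha_v>K_v\ge0$. By (12), we have $P_v(x_v)=\pi_i<P_u(x_u)\le a_i=P_v(0)$. Hence $x_v>0$ and $\gamma_v^-=0$, so (11d) at $v$ gives

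$$
\lambda\le P_v(x_v)=\pi_i,
$$

a contradiction. ∎

All assertions of [7, Lemma 3.2] now follow. For $z=(y_+,x,\pi)$, let $\tilde z:=(y_+,x,\tilde\pi)$ be the point with truncated prices $\tilde\pi_{i,t}:=\min\{\pi_{i,t},a_{i,t}\}$.

**Lemma 3.3** *Let Assumptions 2.1 and 2.2 hold.*

*(a) If $z$ is feasible for (2), then $\tilde z$ is feasible for both (2) and (8), and $\psi(\tilde z)=f(\tilde z)=f(z)$.*

*(b) If $z$ solves (8), then $z$ is feasible for (2), and $f(z)=\psi(z)$.*

*(c) Problems (2) and (8) are solvable and have the same optimal value. The solutions of (8) are exactly the solutions of (2) with $\pi\le a$.*

*Proof* (a) If $\pi_{i,t}>a_{i,t}$, then (4) forces $x_{u,t}=0$ for all $u\in V_i$. Lowering this price to $a_{i,t}=P_{u,t}(0)$ therefore preserves both $f$ and (4). Now apply (10).

(b) A solution of (8) is a KKT point, so Lemma 3.2 and (10) apply.

(c) Since $\psi$ is nondecreasing in the prices, we may substitute $\pi_{i,t}=\min_{u\in V_i}P_{u,t}(x_{u,t})$ in (8). This leaves a continuous function of $(y_+,x)$ on a compact set containing $0$, so (8) has a solution. By (a), no feasible value of (2) exceeds the optimal value of (8). By (b), every solution of (8) attains this value in (2), and it satisfies $\pi\le a$ by (8c). Conversely, a solution $z$ of (2) with $\pi\le a$ equals $\tilde z$ and thus solves (8) by (a). ∎

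**Remark 3.4** The common intercept enters the proof of Lemma 3.2 only through the inequality $P_u(x_u)\le P_v(0)$, and the lemma fails without it. Take one period and one entry with unit cost $2$, capacity $3$, and no booking fee. Let two exits form one group, with $P_1(s)=1-s$, $P_2(s)=3-s$, $K_1=1$, and $K_2=2$. Set $\pi=1$, $x_1=0$, and $x_2=3/2$, and let the entry book and nominate $3/2$. This is a KKT point with $\lambda=2$, $\alpha_1=\gamma_1^-=3$, and all other multipliers zero, but $g=1/4$.

### 3.3 The single-level problem

The reformulation [7, Problem (21)] has the variables $(K,\beta,z,p,q)$ and the multipliers $(\mu,\gamma^-,\gamma^+,\lambda,\alpha)$. It reads

$$
\begin{align}
\max\quad&W(x)-\tau(p)-C \tag{13a}\\
\text{s.t.}\quad&K\ge0,\quad\beta\ge0,\quad\sum_{u\in V_+}\beta_uy_u=\tau(p)+C, \tag{13b}\\
&(p,q)\in\mathcal F(x), \tag{13c}\\
&\text{(2c), (11), (12)}. \tag{13d}
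\end{align}
$$

**Theorem 3.5** *Let Assumptions 2.1 and 2.2 hold.*

*(a) A tuple $(K,\beta,z,p,q)$ can be extended by multipliers to a feasible point of (13) if and only if it is feasible for the four-level model (1) and $\pi\le a$. The two objective values then agree.*

*(b) Replacing $z$ by $\tilde z$ in a feasible point of (1) preserves feasibility and the objective value.*

*Consequently, (1) and (13) have the same supremum. Every global solution of (13) gives a global solution of (1) by deleting the multipliers. Every global solution of (1) gives one of (13) by truncating the prices and adding suitable multipliers.*

*Proof* (a) By Lemma 3.1, Constraint (13c) holds if and only if $(p,q)$ solves (5), and then $\tau(p)=\varphi(x)$. In this case, (13a) and (13b) coincide with (1a) and (1b), because $\beta$ vanishes at the exits. Multipliers satisfying (13d) exist if and only if $z$ solves (8). By Lemma 3.3(c), this means that $z$ solves (2) and $\pi\le a$.

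(b) If $z$ solves (2), so does $\tilde z$ by Lemma 3.3(a). The gas prices occur nowhere else in (1).

By (a) and (b), the two maps in the final assertion preserve feasibility and objective values. Hence both problems attain the same set of objective values, and both maps preserve optimality. ∎

Neither map changes $(K,\beta)$. The theorem therefore remains true if the same further restrictions on $(K,\beta)$ are imposed in both problems. Requiring $K_u>0$ at all exits gives exactly the setting of [7].

## 4 Conclusion

We have proved the reformulation result of [7] under its original hypotheses, with zero exit capacities allowed as well. The transport level disappears because the nominations determine the flows. The buyers' level disappears because the multipliers $\alpha_{u,t}$ and the capacities $K_u$ have the same sum in each price group. A rationed buyer would have a multiplier below its capacity, another buyer would then have one above its capacity, and their stationarity equations would contradict each other. Remark 3.4 shows that the same auxiliary problem does not suffice if the intercepts within a price group are arbitrary.
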